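\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\E{\mathcal E}
\def\F{\mathcal F}
\def\I{\mathcal I}
\def\LL{\mathcal L}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\Q{\mathcal Q}
\def\uE{\overline E}
\def\lE{\underline E}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convex-concave stochastic games without duality gaps under strict feasibility and no-arbitrage conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex-concave zero-sum games in finite discrete time on a general probability space. The players choose arbitrary finite-dimensional processes adapted to a common filtration. The payoff need not be bounded in either direction, and it is evaluated by an extension of the expectation under which martingale transforms have mean zero. We prove that the game has a value if each player satisfies a strict feasibility condition and a linearity condition of no-arbitrage type. No compactness or recourse is assumed, and it may happen that neither player has an optimal strategy. The same conditions close the duality gap of convex stochastic programs with both nonanticipativity and martingale constraints. Neither condition can be dropped, even for one player, and the result fails for non-nested information. We give an application to the hedging of incentive contracts in an incomplete market with bounded prices.
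\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\F,P)$ and complete sigma-algebras $\F_0\subseteq\dots\subseteq\F_T=\F$, where $\F_0$ is trivial. Two players choose strategies from
\begin{align*}
\N&=\{(x_t)_{t=0}^T\mid x_t\in L^0(\F_t;\R^{n_t})\},&
\M&=\{(y_t)_{t=0}^T\mid y_t\in L^0(\F_t;\R^{m_t})\},
\end{align*}
and the first, the \emph{minimizer}, pays $k(x(\omega),y(\omega),\omega)$ to the second, the \emph{maximizer}. The dimensions may be zero, so the assumptions on $\F_0$ and $\F_T$ are no restriction, and the players may move at different times. We ask when the game has a value, that is, when
\begin{equation}\label{mm}\tag{V}
\inf_{x\in\N}\sup_{y\in\M}\uE k(x,y)=\sup_{y\in\M}\inf_{x\in\N}\lE k(x,y).
\end{equation}
The upper and lower expectations $\uE\ge\lE$ are defined in Section~\ref{sec:value}. Both agree with the ordinary expectation when the positive or the negative part of the payoff is integrable.

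Put $n=\sum n_t$ and $m=\sum m_t$. Throughout, $k$ is jointly measurable and
\begin{equation}\label{eq:k}
\sup_{v\in\R^n}\{x\cdot v-g(v,y,\omega)\}\le k(x,y,\omega)\le\inf_{u\in\R^m}\{f(x,u,\omega)-u\cdot y\},
\end{equation}
where $f$ is a proper convex normal integrand on $\R^n\times\R^m$ and $g=f^*$ is its conjugate. Every closed proper convex-concave function has this form \cite[Section~34]{roc70}, and constraints on the players are expressed by infinite values. One recovers $f$ and $g$ from $k$ by $f(x,u)=\sup_y\{k(x,y)+u\cdot y\}$ and $g(v,y)=\sup_x\{x\cdot v-k(x,y)\}$.

If the maximizer moves only at time $T$, then $k$ is the Lagrangian of a convex stochastic program and \eqref{mm} is a statement about its duality gap. Pennanen and Perkki\"o \cite{pp12} closed the gap for objectives with a lower bound, assuming that the adapted directions of recession form a linear space. This extends the no-arbitrage condition of mathematical finance. Perkki\"o \cite{per14} replaced the lower bound by a bound in terms of a martingale transform, and hypotheses of this form underlie the current theory \cite{ppdp,ppdual}. A second line of work, from Rockafellar and Wets \cite{rw76} to \cite{ppsol}, obtains dual solutions from strict feasibility and relatively complete recourse.

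When both players move under uncertainty, \eqref{mm} is a duality between two programs each of which has both nonanticipativity and martingale constraints. Symmetric dual pairs on scenario trees appear in \cite{roc99}; there the minimax theorems of \cite[Section~37]{roc70} apply. On general probability spaces, the usual tools are Sion's theorem \cite{sio58} and its relatives based on compactness notions for random variables \cite{zit10,gmt26}. These need compactness and semicontinuity for one player, who then has an optimal strategy.

This article proves a minimax theorem that needs neither. Call a strategy \emph{safe} if it bounds the player's loss by a variable with finite mean plus a martingale transform of the opponent's strategy. Theorem~\ref{thm:main}(a) says that \eqref{mm} holds if each player has a safe strategy that is strictly feasible and if, for each player, the directions of recession form a linear space. Under these conditions both players may lack optimal strategies (Example~\ref{ex:log}), so the result cannot be obtained by applying a compactness theorem to either strategy space. Examples~\ref{ex:strict}--\ref{ex:wald} show that both conditions are needed on both sides, and that the information must be nested. Part (b) of the theorem replaces half of the hypotheses by a recourse condition and yields an optimal strategy. It contains the existence statement of \cite[Theorem~4]{per14} and a version of the multiplier theorem of \cite{rw76}.

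Our starting point is \cite[Lemma~2]{per14}, by which a martingale transform with an integrable positive part has mean zero. It makes the extension of the expectation consistent. We then run two dynamic programming recursions, one for each player, and show that they remain conjugate although their infima need not be attained. The main step is Lemma~\ref{lem:exp}. Under a relative interior qualification, conjugacy survives a conditional expectation if and only if the two recursions agree on which histories are safe. The use of promised conditional expectations and past multipliers as state variables is borrowed from contract theory \cite{ss87,mm19}.

Section~\ref{sec:MF} gives a dual formula for the least capital needed to finance an incentive compatible contract in an incomplete market. The prices and the constraint data are bounded and the constraints are strictly feasible. The agent's utility is unbounded, and the two-$\lambda$ condition of \cite{per14} provides the strict feasibility of the dual player.

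\section{Existence of the value}\label{sec:value}

We refer to \cite{roc70} for convex analysis and to \cite[Chapter~14]{rw98} for the measurability of the sets and integrands below and for measurable selections. Relations between random objects hold almost surely, and $\omega$ is suppressed. We write $x^t=(x_0,\dots,x_t)$, $e_i$ for the unit vectors, $\delta_D$ and $\sigma_D$ for the indicator and support functions of a set $D$, and $h^\infty$ for the recession function of $h$. If $h$ is closed, proper and convex, then $h^\infty=\sigma_{\dom h^*}$ \cite[Theorem~13.3]{roc70}.

We use iterated conditional expectations, as in the theory of generalized martingales \cite{js98}. Let $\I_T=L^0(\F)$, let $E_T$ be the identity, and for $t<T$ put
\[
\I_t=\{\xi\in\I_{t+1}\mid E[\,|E_{t+1}\xi|\mid\F_t]<\infty\},\qquad E_t\xi=E[E_{t+1}\xi\mid\F_t].
\]
The space $\I_t$ contains $L^1$ and $L^0(\F_t)$. It is stable under multiplication by $\F_t$-measurable variables and under pasting along countable $\F_t$-measurable partitions. The map $E_t$ is monotone and $L^0(\F_t)$-linear. By the tower property, $E_t\xi=E[\xi\mid\F_t]$ if $\xi\in\I_t$ is integrable or nonnegative. Vectors are treated componentwise. We set
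\[
\N^\circ=\{v\in L^0(\F;\R^n)\mid v_t\in\I_t,\ E_tv_t=0\ \ \forall t\}
\]
and define $\M^\circ\subseteq L^0(\F;\R^m)$ in the same way. For an extended real-valued $\xi$, let
\[
\uE\xi=\inf\{E_0\alpha\mid\alpha\in\I_0,\ \alpha\ge\xi\},\qquad\lE\xi=-\uE(-\xi).
\]
The first two parts of the following lemma restate \cite[Lemma~2]{per14}.

\begin{lemma}\label{lem:1}
\begin{enumerate}
\item[(i)] If $x\in\N$ and $v\in\N^\circ$, then $x\cdot v\in\I_0$ and $E_0(x\cdot v)=0$. The same holds for $\M$ and $\M^\circ$.
\item[(ii)] If $\xi\in\I_0$ and $\xi^+$ or $\xi^-$ is integrable, then $\xi\in L^1$.
\item[(iii)] We have $\lE\xi\le\uE\xi$, and both equal $E\xi$ if $\xi^+$ or $\xi^-$ is integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $x_t\cdot v_t\in\I_t$ and $E_t(x_t\cdot v_t)=0$. If $\xi\in\I_0$ and $\xi^-\in L^1$, then $\xi^+\in\I_0$ and $E\xi^+=E_0\xi^+<\infty$, which gives (ii). The inequality in (iii) is the monotonicity of $E_0$. If $\xi^+\in L^1$, the choices $\alpha=\max\{\xi,-\nu\}$, $\nu\to\infty$, give $\uE\xi\le E\xi$. Likewise $\lE\xi\ge E\xi$ if $\xi^-\in L^1$. These bounds prove (iii) whether $E\xi$ is finite or infinite.
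\end{proof}

The game is associated with the pair of programs
\begin{align}
&\text{minimize}\quad\uE f(x,u)\quad\text{over }(x,u)\in\N\times\M^\circ,\label{p}\tag{P}\\
&\text{maximize}\quad-\uE g(v,y)\quad\text{over }(v,y)\in\N^\circ\times\M.\label{d}\tag{D}
\end{align}
By \eqref{eq:k} and Lemma~\ref{lem:1},
\begin{equation}\label{eq:chain}
\sup\eqref{d}\le\sup_{y\in\M}\inf_{x\in\N}\lE k(x,y)\le\inf_{x\in\N}\sup_{y\in\M}\uE k(x,y)\le\inf\eqref{p}.
\end{equation}
A strategy $x\in\N$ is \emph{safe} if $\uE f(x,u)<\infty$ for some $u\in\M^\circ$. This means that, for some $\alpha\in\I_0$, we have $k(x,y)\le\alpha-u\cdot y$ for all $y\in\R^m$. Similarly, $y\in\M$ is safe if $\uE g(v,y)<\infty$ for some $v\in\N^\circ$. The setting is symmetric under the exchange of $(x,u,f)$ and $(y,v,g)$.

The directions of recession of the two players are
\begin{align*}
\LL&=\{(x,u)\in\N\times\M^\circ\mid\uE f^\infty(x,u)\le0\},\\
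\LL^*&=\{(v,y)\in\N^\circ\times\M\mid\uE g^\infty(v,y)\le0\}.
\end{align*}
Suppose that $(\bar v,\bar y)\in\N^\circ\times\M$ takes values in $\dom g$. Then $f^\infty(x,u)-x\cdot\bar v-u\cdot\bar y$ is nonnegative and, by Lemma~\ref{lem:1}, its expectation is $\uE f^\infty(x,u)$. Hence
\begin{equation}\label{eq:normal}
\LL=\{(x,u)\in\N\times\M^\circ\mid(x,u)\text{ is normal to }\dom g\text{ at }(\bar v,\bar y)\}.
\end{equation}

To define the cost-to-go functions, we pass from sets of random vectors to random sets. Call a nonempty $\A\subseteq L^0(\F_t;\R^d)$ \emph{stable} if it is preserved by convex combinations with $\F_t$-measurable weights and by pasting along countable $\F_t$-measurable partitions. A selection of an $\F_t$-measurable random set is always taken to be $\F_t$-measurable. The next lemma is of a familiar type; compare \cite{ckv15}.

\begin{lemma}\label{lem:hull}
For a stable $\A$, there is a smallest $\F_t$-measurable closed random set $A$ of which every element of $\A$ is a selection. It is convex, and $\A$ contains a sequence that is pointwise dense in $A$. Every selection of $A$ is a uniform limit of elements of $\A$. Every selection of $\ri A$ belongs to $\A$, and some sequence of such selections is pointwise dense in $A$.
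\end{lemma}

\begin{proof}
For each rational open ball $B$, pasting gives $\xi^B\in\A$ such that $\{\xi^B\in B\}$ is the essential union of the events $\{\xi\in B\}$, $\xi\in\A$. Let $(\xi^j)$ list the rational convex combinations of the $\xi^B$, and let $A$ be its pointwise closure. Then $A$ is convex, contains every $\xi\in\A$, and is the smallest closed set that does. A selection $\zeta$ of $A$ is approximated by taking the first $\xi^j$ with $|\xi^j-\zeta|<\varepsilon$. If $\zeta\in\ri A$, then $\zeta$ lies in the convex hull of the $\xi^j$ \cite[Theorem~6.3]{roc70}. Partitioning by the number of terms needed and selecting the weights measurably shows that $\zeta\in\A$. Finally, the average of the $\xi^j$ with weights proportional to $2^{-j}/(1+|\xi^j|)$ lies in $\ri A$. Mixing it with the $\xi^j$ gives the last claim.
\end{proof}

We call $A$ the \emph{hull} of $\A$, and we say that $\A$ is \emph{closed} if it contains every selection of $A$. The hull of a linear image of $\A$ is the closure of the image of $A$.

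Until Theorem~\ref{thm:main}, we assume that both players have safe strategies. A \emph{$t$-plan} of the minimizer is a triple $(x,u,\alpha)$ with $f(x,u)\le\alpha\in\I_t$ and
\begin{equation}\label{eq:plan}
\begin{gathered}
x^t\in L^0(\F_t),\qquad u^t\in\I_t,\\
x_{t'}\in L^0(\F_{t'}),\quad u_{t'}\in\I_{t'},\quad E_{t'}u_{t'}=0\qquad\text{for }t'>t.
\end{gathered}
\end{equation}
The $t$-plans $(v,y,\beta)$ of the maximizer are defined symmetrically. If $(x,u)$ and $(y,v)$ satisfy \eqref{eq:plan}, then
\begin{equation}\label{eq:pair}
E_t(x\cdot v+u\cdot y)=x^t\cdot E_tv^t+(E_tu^t)\cdot y^t.
\end{equation}
Define the stable sets
\begin{align*}
\A_t&=\{(x^t,E_tu^t,E_t\alpha)\mid(x,u,\alpha)\text{ is a $t$-plan}\},\\
\tilde\A_t&=\{(x^{t-1},E_tu^{t-1},E_t\alpha)\mid(x,u,\alpha)\text{ is a $t$-plan with }E_tu_t=0\}.
\end{align*}
Directly from the definitions, for $t<T$,
\begin{equation}\label{eq:rec}
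\A_t=\{(x,E_t\mu,E_ta)\mid(x,\mu,a)\in\tilde\A_{t+1},\ x\in L^0(\F_t),\ \mu,a\in\I_t\}.
\end{equation}
The hulls of $\A_t$ and $\tilde\A_t$ are the epigraphs of convex $\F_t$-measurable normal integrands $F_t(x^t,\mu^t)$ and $\tilde F_t(x^{t-1},\mu^{t-1})$. The maximizer has corresponding sets $\B_t,\tilde\B_t$ and integrands $G_t(p^t,y^t)$, $\tilde G_t(p^{t-1},y^{t-1})$, where $p$ stands for the conditional expectation of $v$. The Fenchel inequality and \eqref{eq:pair} give
\begin{equation}\label{eq:weak}
F_t\ge G_t^*,\qquad\tilde F_t\ge\tilde G_t^*.
\end{equation}
All four integrands have nonempty domains, so they are proper. We have $F_T=f$ and $G_T=g$, while $\tilde F_0=\inf\eqref{p}$ and $\tilde G_0=-\sup\eqref{d}$ are constants.

A \emph{safe history} at time $t$ is the $x$-component of an element of $\A_t$. The hull $C_t$ of the safe histories is the closure of the $x$-projection of $\dom F_t$. Let $\tilde C_{t+1}$ be the closure of the $x$-projection of $\dom\tilde F_{t+1}$. By \eqref{eq:rec}, $C_t\subseteq\tilde C_{t+1}$; the larger set describes the histories $x^t$ that are safe once the information at time $t+1$ is known. We define $D_t\subseteq\tilde D_{t+1}$ for the maximizer in the same way.

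A safe strategy $\bar x$ is \emph{strictly safe} if, for every $t<T$,
\[
\bar x^t\text{ lies in the interior of }C_t\text{ relative to }\aff\tilde C_{t+1},
\]
and similarly for the maximizer. It suffices, for example, that $\bar x\pm re_i$ be safe for some constant $r>0$ and every coordinate $i$ of $x^{T-1}$. The maximizer has \emph{relatively complete recourse} if $D_t=\tilde D_{t+1}$ for all $t<T$.

We will show that equality holds in \eqref{eq:weak}. The first step concerns the moves made at time $t$.

\begin{lemma}\label{lem:move}
Assume that $F_t=G_t^*$ and that $\ri\dom G_t$ meets $\{p_t=0\}$. Assume also that $\A_t$ is closed or that $\ri\dom F_t$ meets $\{\mu_t=0\}$. Then $\tilde F_t=\tilde G_t^*$, and $\tilde G_t$ is the lower semicontinuous hull of
\[
\Gamma(p^{t-1},y^{t-1})=\inf_{y_t}G_t((p^{t-1},0),y^t).
\]
If $\A_t$ is closed, then so is $\tilde\A_t$.
\end{lemma}

\begin{proof}
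The relative interior of $\epi G_t\cap\{p_t=0\}$ lies in $\ri\epi G_t$ \cite[Corollary~6.5.1]{roc70}, so its selections belong to $\B_t$. The intersection is therefore the hull of the elements of $\B_t$ with $p_t=0$. Projecting it gives the claim on $\tilde G_t$. Under either of the two alternative assumptions, $\tilde F_t$ is likewise the lower semicontinuous hull of
\[
\Phi(x^{t-1},\mu^{t-1})=\inf_{x_t}F_t(x^t,(\mu^{t-1},0)).
\]
By \cite[Theorem~16.3]{roc70}, the conjugate of $(p^{t-1},y^t)\mapsto G_t((p^{t-1},0),y^t)$ is $(x^{t-1},\mu^t)\mapsto\inf_{x_t}F_t(x^t,\mu^t)$, and this infimum is attained. Setting $\mu_t=0$ gives $\Gamma^*=\Phi$, so $\tilde F_t=\Phi=\tilde G_t^*$. A measurable choice of the minimizing $x_t$ proves the last claim.
\end{proof}

The next two lemmas concern the passage from $t+1$ to $t$. In them we fix $t<T$ and drop the index $t+1$ from objects with a tilde. Let $\E$ be the set of selections $(x,\mu,a)$ of $\epi\tilde F$ with $x\in L^0(\F_t)$ and $\mu,a\in\I_t$. Let $H$ be the subspace parallel to $\aff D_t$ and $\pi$ the orthogonal projection onto $H$. Choose a selection $\hat y$ of $\ri D_t$ and an $\F_t$-measurable $r>0$ such that all the points $\hat y\pm r\pi e_i$ lie in $\ri D_t$. By Lemma~\ref{lem:hull}, these points and $\hat y$ are safe histories of the maximizer.

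Let $C_t'$ be the closure of the $x$-projection of $\dom G_t^*$, and $D_t'$ that of the $y$-projection of $\dom F_t^*$. Thus $C_t'$ describes the histories of the minimizer that are safe according to the maximizer's recursion. By \eqref{eq:weak}, $C_t\subseteq C_t'$ and $D_t\subseteq D_t'$.

\begin{lemma}\label{lem:exp}
Assume that $\tilde F=\tilde G^*$ and that $D_t$ meets $\ri\tilde D$. Assume also that $\tilde\A$ is closed or that $C_t$ meets $\ri\tilde C$. Then
\begin{enumerate}
\item[(i)] $F_t=G_t^*$ if and only if $C_t'=C_t$ and $D_t'=D_t$;
\item[(ii)] $\aff D_t=\aff\tilde D$ implies $C_t'=C_t$, and $\aff C_t=\aff\tilde C$ implies $D_t'=D_t$;
\item[(iii)] $D_t'\subseteq\tilde D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:jensen}
F_t(x,E_t\mu)\le E_ta\qquad\forall(x,\mu,a)\in\E.
\end{equation}
If $\tilde\A$ is closed, this follows from \eqref{eq:rec}. Otherwise $\ri C_t\subseteq\ri\tilde C$ by \cite[Corollary~6.5.2]{roc70}. A selection $\hat x$ of $\ri C_t$ is a safe history, so it is the $x$-component of some $\xi^0\in\E$. By \cite[Theorem~6.8]{roc70}, it is also the $x$-component of a selection $\xi^1$ of $\ri\epi\tilde F$. Then
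\[
\hat\xi=\xi^0+\frac{\xi^1-\xi^0}{1+|\xi^1-\xi^0|}
\]
belongs to $\E$ and to $\ri\epi\tilde F$. So does $(1-\varepsilon)(x,\mu,a)+\varepsilon\hat\xi$ for $0<\varepsilon<1$, and it therefore belongs to $\tilde\A$. Applying \eqref{eq:rec} and letting $\varepsilon\to0$ gives \eqref{eq:jensen}. The same argument proves the analogue of \eqref{eq:jensen} for the maximizer.

Define
\[
\overline l(x,y)=\inf_\mu\{\tilde F(x,\mu)-\mu\cdot y\},\qquad\underline l(x,y)=\sup_p\{p\cdot x-\tilde G(p,y)\}.
\]
The function $\underline l(x,\cdot)$ is concave, and the closure of the set where it exceeds $-\infty$ is $\tilde D$. Since $\tilde F=\tilde G^*$,
\begin{equation}\label{eq:partial}
\tilde F(x,\mu)=\sup_y\{\underline l(x,y)+\mu\cdot y\}.
\end{equation}
Hence $\overline l(x,\cdot)$ is the upper semicontinuous hull of $\underline l(x,\cdot)$ whenever the latter is proper.

We claim that, if $x$ is a safe history and $(p,y,b)$ is a selection of $\epi F_t^*$, then
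\begin{equation}\label{eq:upper}
\overline l(x,y)\in\I_t\quad\text{and}\quad E_t\overline l(x,y)\ge p\cdot x-b.
\end{equation}
Take $(x,\mu^0,a^0)\in\E$ and a pointwise dense sequence $(\mu^j,a^j)_{j\ge1}$ of selections of $\epi\tilde F(x,\cdot)$. Consider the index $0$ and the indices $j\le\nu$ with $|(\mu^j,a^j)|\le\nu$, and let $j_\nu$ be the first among them that minimizes $a^j-\mu^j\cdot y$. Then $(x,\mu^{j_\nu},a^{j_\nu})\in\E$, so \eqref{eq:jensen} gives $E_t(a^{j_\nu}-\mu^{j_\nu}\cdot y)\ge p\cdot x-b$. These variables decrease to $\overline l(x,y)$, and monotone convergence proves \eqref{eq:upper}. Symmetrically, if $y$ is a safe history and $(x,\mu,a)$ is a selection of $\epi G_t^*$, then
\begin{equation}\label{eq:lower}
\underline l(x,y)\in\I_t\quad\text{and}\quad E_t\underline l(x,y)\le a-\mu\cdot y.
\end{equation}

(i) Necessity is clear. For sufficiency, let $(x,\mu,a)$ and $(p,y,b)$ be selections of $\ri\epi G_t^*$ and $\ri\epi F_t^*$. Then $x\in\ri C_t$ and $y\in\ri D_t$, so both are safe histories. Since $y\in\ri\tilde D$ and $\underline l(x,y)$ is finite, $\underline l(x,\cdot)$ is proper and $\underline l(x,y)=\overline l(x,y)$ \cite[Theorems~7.2 and~7.4]{roc70}. Now \eqref{eq:upper} and \eqref{eq:lower} give $a+b\ge p\cdot x+\mu\cdot y$. Using dense sequences of such selections, we get $G_t^*\ge F_t^{**}=F_t$. The opposite inequality is \eqref{eq:weak}.

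(ii) Assume that $\aff D_t=\aff\tilde D$ and let $(x,\mu,a)$ be a selection of $\epi G_t^*$. By \eqref{eq:lower}, the values of $h=\underline l(x,\cdot)$ at $\hat y$ and $\hat y\pm r\pi e_i$ belong to $\I_t$. As $\hat y\in\ri\tilde D$, the function $h$ is proper and has a supergradient $-\mu'$ at $\hat y$ \cite[Theorem~23.4]{roc70}. Its domain lies in $\hat y+H$, so we can choose $\mu'\in H$, and we can do so measurably. Then
\[
\pm r\mu'_i=\pm r\mu'\cdot\pi e_i\le h(\hat y)-h(\hat y\pm r\pi e_i),
\]
so $\mu'\in\I_t$. By \eqref{eq:partial}, $\tilde F(x,\mu')=h(\hat y)+\mu'\cdot\hat y\in\I_t$. Thus $x\in C_t$ by \eqref{eq:jensen}, which proves that $C_t'=C_t$. The second implication is symmetric.

(iii) Let $x$ be a safe history and $(p,y,b)$ a selection of $\epi F_t^*$. Since $\tilde F(x,\cdot)$ is finite somewhere, $\underline l(x,\cdot)$ is proper by \eqref{eq:partial}. Hence $\overline l(x,\cdot)=-\infty$ outside $\tilde D$, and \eqref{eq:upper} gives $y\in\tilde D$.
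\end{proof}

The sets $\A_t$ need not be closed, because part of a conditional expectation can be carried by events whose probability tends to zero. The following lemma shows that the lost part $d$ costs at least $\sigma_{D_t}(d)$. Its version for recession functions plays the role of the recession formula in \cite{per14}.

\begin{lemma}\label{lem:limit}
Assume that $\tilde F=\tilde G^*$ and $\aff D_t=\aff\tilde D$. If $(x,\mu,a)$ is a selection of $\epi F_t$, then there is a selection $(x,\mu',a')$ of $\epi\tilde F$ with $\mu',a'\in\I_t$ such that
\begin{equation}\label{eq:limit}
d:=\mu-E_t\mu'\in H\quad\text{and}\quad E_ta'+\sigma_{D_t}(d)\le a.
\end{equation}
The same holds with $F_t^\infty$ and $\tilde F^\infty$ in place of $F_t$ and $\tilde F$.
\end{lemma}

\begin{proof}
Put $\theta_\nu=1$ in the first case and $\theta_\nu=1/\nu$ in the second, and let $\theta=\lim\theta_\nu$. By Lemma~\ref{lem:hull}, there are $\xi^\nu\in\A_t$ with $\theta_\nu\xi^\nu\to(x,\mu,a)$. In the second case, take $\xi^\nu$ within distance one of $\xi+\nu(x,\mu,a)$ for a fixed $\xi\in\A_t$. By \eqref{eq:rec}, $\xi^\nu=E_t(x^\nu,\mu^\nu,a^\nu)$ with $(x^\nu,\mu^\nu,a^\nu)\in\E$. For $w\perp H$, \eqref{eq:partial} shows that $\epi\tilde F$ is invariant under the translation by $(0,w,w\cdot\hat y)$. Using $w=(1-\pi)(E_t\mu^\nu-\mu^\nu)$, we may assume that $\mu^\nu-E_t\mu^\nu\in H$.

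Let $y$ be a safe history of the maximizer. There is a selection $(p,y,b)$ of $\epi\tilde G$ with $p,b\in\I_t$. The variables
\[
\zeta^\nu=\theta_\nu(a^\nu-\mu^\nu\cdot y+b-p\cdot x^\nu)
\]
are nonnegative, and $E_t\zeta^\nu$ converges. Since $\theta_\nu x^\nu$ is $\F_t$-measurable and converges, $\sup_\nu E_t|\theta_\nu(a^\nu-\mu^\nu\cdot y)|<\infty$. The choices $y=\hat y$ and $y=\hat y+r\pi e_i$ now show that
\[
\rho:=1+\sup_\nu E_t|\theta_\nu(\mu^\nu,a^\nu)|<\infty.
\]
Thus $\theta_\nu(\mu^\nu,a^\nu)/\rho$ is bounded in $L^1$. By Koml\'os' theorem \cite{kom67}, the Ces\`aro means of a subsequence of $\theta_\nu(1,x^\nu,\mu^\nu,a^\nu)$ converge almost surely to some $(\theta,x,\mu',a')$ with $\mu',a'\in\I_t$. The limit belongs to the closed convex cone generated by $\{1\}\times\epi\tilde F$. By \cite[Theorem~8.2]{roc70}, $(x,\mu',a')$ lies in $\epi\tilde F$ if $\theta=1$ and in $\epi\tilde F^\infty$ if $\theta=0$. We have $\mu'-\mu\in H$, so $d\in H$. The conditional Fatou lemma, applied to the means of the $\zeta^\nu$, gives $E_ta'+d\cdot y\le a$. It remains to let $y$ run through a sequence that is dense in $D_t$.
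\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume that the minimizer has a safe strategy, that the maximizer has a strictly safe strategy and that $\LL$ is a linear space. Assume also one of the following:
\begin{enumerate}
\item[(a)] the minimizer has a strictly safe strategy and $\LL^*$ is a linear space;
\item[(b)] the maximizer has relatively complete recourse.
\end{enumerate}
Then
\[
\inf\eqref{p}=\inf_{x\in\N}\sup_{y\in\M}\uE k(x,y)=\sup_{y\in\M}\inf_{x\in\N}\lE k(x,y)=\sup\eqref{d},
\]
and the common value is finite. In case (b), \eqref{p} has a solution, so the minimizer has an optimal strategy.
\end{theorem}

\begin{proof}
Let $\bar y$ be strictly safe and let $\bar v\in\N^\circ$ satisfy $\uE g(\bar v,\bar y)<\infty$. Let $K_t$ be the normal cone of $\dom G_t$ at $(E_t\bar v^t,\bar y^t)$. We prove the following by backward induction on $t$.
\begin{enumerate}
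\item[$(1_t)$] $F_t=G_t^*$, and in case (b), $\A_t$ is closed.
\item[$(2_t)$] Every selection of $K_t$ equals $(x^t,E_tu^t)$ for some $(x,u)$ that satisfies \eqref{eq:plan} and is normal to $\dom g$ at $(\bar v,\bar y)$.
\item[$(3_t)$] $\ri\dom G_t$ meets $\{p_t=0\}$.
\item[$(4_t)$] $\tilde F_t=\tilde G_t^*$, and in case (b), $\tilde\A_t$ is closed.
\end{enumerate}
In case (a) the hypotheses are symmetric, and the same arguments prove $(2_t)$ and $(3_t)$ with the players exchanged. Statements $(1_T)$ and $(2_T)$ hold by definition.

\emph{Proof of $(3_t)$ from $(2_t)$.} The projection $Z$ of $\dom G_t$ to the variable $p_t$ contains $E_t\bar v_t=0$. Let $z$ be a selection of the normal cone of $Z$ at the origin. Then $((0,z),0)\in K_t$, so $(2_t)$ gives $(x,u)$ with $x^{t-1}=0$, $x_t=z$ and $E_tu^t=0$. It follows that $(x,u)\in\N\times\M^\circ$, and $(x,u)\in\LL$ by \eqref{eq:normal}. By linearity, $-(x,u)\in\LL$, so
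\[
x\cdot(v-\bar v)+u\cdot(y-\bar y)=0\qquad\forall(v,y)\in\dom g.
\]
By \eqref{eq:pair}, every $t$-plan of the maximizer then has $z\cdot E_tv_t=0$, so $z\perp Z$. Thus all normals to $Z$ at the origin are orthogonal to $Z$, which means that $0\in\ri Z$ \cite[Corollary~11.6.2]{roc70}. This is $(3_t)$, by \cite[Theorem~6.6]{roc70}.

\emph{Proof of $(4_t)$ from $(1_t)$ and $(3_t)$.} Apply Lemma~\ref{lem:move}. In case (a) we use $(3_t)$ for both players, and in case (b) the closedness of $\A_t$.

Now let $t<T$ and assume all four statements at time $t+1$.

\emph{Proof of $(1_t)$.} Strict safety gives $\bar y^t\in D_t\cap\ri\tilde D$ and $\aff D_t=\aff\tilde D$. In case (a) the same holds for the minimizer, and in case (b) $\tilde\A$ is closed. So Lemma~\ref{lem:exp} applies, and its part (ii) gives $C_t'=C_t$. We get $D_t'=D_t$ from part (ii) in case (a) and from part (iii) in case (b). By part (i), $F_t=G_t^*$.

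In case (b), let $(x,\mu,a)$ be a selection of $\epi F_t$ and take $\mu',a',d$ from Lemma~\ref{lem:limit}. By recourse,
\[
\tilde F^\infty(0,d)=\sigma_{\tilde D}(d)=\sigma_{D_t}(d)\le a-E_ta'.
\]
Hence $(x,\mu'+d,a'+a-E_ta')$ is a selection of $\epi\tilde F$, and so belongs to $\tilde\A$. By \eqref{eq:rec}, $(x,\mu,a)\in\A_t$.

\emph{Proof of $(2_t)$.} Let $(z,\mu)$ be a selection of $K_t$ and put $a=z\cdot E_t\bar v^t+\mu\cdot\bar y^t$. By $(1_t)$, $F_t^\infty(z,\mu)=a$. Lemma~\ref{lem:limit} gives a selection $(z,\mu',a')$ of $\epi\tilde F^\infty$ that satisfies \eqref{eq:limit}. With $\bar p=E_{t+1}\bar v^t$, the inequality in \eqref{eq:limit} reads
\[
E_t[a'-z\cdot\bar p-\mu'\cdot\bar y^t]+[\sigma_{D_t}(d)-d\cdot\bar y^t]\le0.
\]
Both brackets are nonnegative, because $(\bar p,\bar y^t)\in\dom\tilde G$ and $\bar y^t\in D_t$. So both vanish. From the second we get $d=0$, since $d\in H$ and $\bar y^t\in\ri D_t$. The first shows that $(z,\mu')$ is normal to $\dom\tilde G$ at $(\bar p,\bar y^t)$.

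By the formula for $\tilde G_{t+1}$ in Lemma~\ref{lem:move}, the vector $((z,0),(\mu',0))$ is then normal to $\dom G_{t+1}\cap\{p_{t+1}=0\}$ at $((\bar p,0),\bar y^{t+1})$. By $(3_{t+1})$ and the sum rule for normal cones \cite[Corollary~23.8.1]{roc70}, there is $z'$, which can be chosen $\F_{t+1}$-measurable, with $((z,z'),(\mu',0))\in K_{t+1}$. Now $(2_{t+1})$ gives a normal $(x,u)$ with $x^{t+1}=(z,z')$ and $E_{t+1}u^{t+1}=(\mu',0)$. It satisfies \eqref{eq:plan} at time $t$, and $E_tu^t=E_t\mu'=\mu$. This completes the induction.

Statement $(4_0)$ says that $\inf\eqref{p}=\sup\eqref{d}\in\R$, so equality holds throughout \eqref{eq:chain}. In case (b), $\tilde\A_0$ contains its infimum, which means that \eqref{p} has a solution.
\end{proof}

Case (a) can be verified from pointwise bounds like those of \cite{per14}. The bounds are needed only against small moves of the opponent.

\begin{corollary}\label{cor}
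Assume that there exist $r>0$, $\beta\in L^1$, $v\in\N^\circ$ and $u\in\M^\circ$ such that
\begin{align*}
k(x,y)&\ge x\cdot v-\beta&&\text{for all $x\in\R^n$ and $|y|\le r$},\\
k(x,y)&\le\beta-u\cdot y&&\text{for all $y\in\R^m$ and $|x|\le r$},
\end{align*}
and that $\{x\in\N\mid f^\infty(x,0)\le x\cdot v\}$ and $\{y\in\M\mid g^\infty(0,y)\le u\cdot y\}$ are linear spaces. Then the game has a finite value.
\end{corollary}

\begin{proof}
The first bound gives $g(v,y)\le\beta$ for $|y|\le r$, so $y=0$ is strictly safe. It also shows that every normal to $\dom g$ at $(v,0)$ has zero as its second component. By \eqref{eq:normal}, $\LL=\{(x,0)\mid x\in\N,\ f^\infty(x,0)\le x\cdot v\}$. The same applies to the other player.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has a consequence for ordinary expectations. For every $\varepsilon>0$, each player has a strategy that secures the value up to $\varepsilon$ against every reply for which the positive or the negative part of the payoff is integrable.
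\end{remark}

\begin{remark}
Let $m=0$ and assume, as in \cite[Theorem~4]{per14}, that $f(x)\ge x\cdot v+\lambda[x\cdot v]^++\beta$ with $v\in\N^\circ$, $\lambda>0$ and $\beta\in L^1$. The only strategy of the maximizer is strictly safe, and recourse is trivial. If $f(x)\le\alpha\in\I_0$, then $\lambda[x\cdot v]^+\le\alpha-x\cdot v-\beta$, so Lemma~\ref{lem:1} shows that $x\cdot v$ and $\alpha$ are integrable. Hence $\uE f=Ef$ on $\N$, where $Ef(x)=+\infty$ if $f(x)^+\notin L^1$. Similarly, $f^\infty(x)=x\cdot v$ forces $x\cdot v=0$, so $\LL=\{x\in\N\mid f^\infty(x)\le0\}$. Case (b) thus gives the existence statement of that theorem. We do not claim its closedness statement.

When $n=0$, \eqref{d} is an ordinary stochastic program and the solutions of \eqref{p} are its nonanticipativity multipliers. A strictly safe $\bar y$ has $\bar y^{T-1}\in\ri\tilde D_T$, so $\LL$ is linear by \eqref{eq:normal}. Case (b) is then a version of the theorem of \cite{rw76}, with multipliers in $\M^\circ$.
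\end{remark}

In case (a), it is not enough that one player be strictly safe and the other safe, even if the coefficients are bounded.

\begin{example}\label{ex:strict}
Let $T=1$, let $\Omega=(0,1)$ with the Lebesgue measure, and let
\[
k(x,y,\omega)=(x_0-1)^2+y_1(x_0-\omega x_1)+y_0x_1-\delta_{[0,1]}(y_0).
\]
Then
\begin{align*}
f(x,u)&=(x_0-1)^2+(x_1+u_0)^++\delta_{\{0\}}(x_0-\omega x_1+u_1),\\
g(v,y)&=(v_0-y_1)+\tfrac14(v_0-y_1)^2+\delta_{\{0\}}(v_1+\omega y_1-y_0)+\delta_{[0,1]}(y_0).
\end{align*}
Since $u_1=0$ on $\M^\circ$ and $v_1=0$ on $\N^\circ$, we get $\LL=\{0\}$ and $\LL^*=\{0\}$. The strategies $(x_0,x_0/\omega)$ with $x_0<0$ are strictly safe, and $y=0$ is safe.

To avoid an infinite loss, the minimizer must take $x_1=x_0/\omega$, and then $x_0\le0$ because $1/\omega$ is not integrable. The left side of \eqref{mm} is therefore $1$. The maximizer must take $y_1=y_0/\omega$, and then $y_0=0$ because of the reply $x=(-1,0)$. The right side is $0$. Here $\tilde D_1=[0,1]$ but $D_0=\{0\}$.
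\end{example}

In finite dimensions, a recession condition for one player gives a value \cite[Theorem~37.3]{roc70}. In case (a) both are needed. The reason is that value functions of moment problems need not be closed; see \cite{cm12}.

\begin{example}\label{ex:lin}
On the same space, let the maximizer choose $(y,y')\in\R_+\times[-1,1]$ at time $0$, let the minimizer choose $x\in\R$ at time $1$, and let
\[
k=\tfrac12|x|+y\omega|x|+y'(1-x).
\]
The strategies $x=0$ and $(y,y')=(1,0)$ are strictly safe. The point $(v,y,y')=(0,1,0)$ is interior to $\dom g$, so $\LL=\{0\}$. However, $\LL^*$ contains $(0,1,0)$ but not its negative. The minimizer must play $x=0$, so the left side of \eqref{mm} is $1$. The maximizer must keep $|y'|\le\frac12$, so the right side is $\frac12$.
\end{example}

The theorem also depends on the information being nested. Without this, one can embed Wald's game of naming the larger integer \cite{wal45}.

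\begin{example}\label{ex:wald}
Let $\omega=(i,j)\in\{1,2,\dots\}^2$ have probability $2^{-i-j}$, and let
\[
k=|x_1|-x_1y_0-|y_0-2|-|y_1|+x_0y_1+|x_0-2|+\tfrac12 1_{\{i\le j\}}x_1y_1,
\]
where $x_0$ and $y_0$ are deterministic. We have $k\ge|x|/4-5$ for $|y|\le\frac12$ and $k\le5-|y|/4$ for $|x|\le\frac12$. By Corollary~\ref{cor}, the game has a value whenever the sigma-algebras on which $x_1$ and $y_1$ depend are nested.

Suppose instead that $x_1$ depends only on $i$ and $y_1$ only on $j$. A nonintegrable strategy loses an infinite amount against zero, and integrable strategies give an integrable payoff. Let $x$ keep the minimizer's expected loss bounded, and put $a=Ex_1$. Varying $y_0$ shows that $|a|\le1$. Large positive $y_1$ concentrated on a single large $j$ show that $x_0\le1-a/2$. The reply $y=(2,0)$ then yields at least $|a|-2a+1+a/2\ge\frac12$. In the same way, the maximizer must keep $|Ey_1|\le1$ and $y_0\le1$. The reply $x=(2,0)$ then yields at most $-1-E|y_1|+2Ey_1\le0$. So the game has no value.
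\end{example}

\section{Application to mathematical finance}\label{sec:MF}

Let $T\ge1$. A principal pays an agent at time $T$ and finances the payment by trading assets with a bounded adapted price process $s$. We describe the contract by the utility $z$ that it gives to the agent. The payment is $V(z)$, where the inverse utility $V:\R\to\R$ is convex and nondecreasing. Logarithmic utility corresponds to $V(z)=e^z$. The principal looks for the least initial capital:
\begin{equation}\label{c}\tag{C}
\begin{aligned}
&\text{minimize}&&a\quad\text{over $a\in\R$, adapted $h$ and $z\in L^1$}\\
&\text{subject to}&&a+\sum_{t=0}^{T-1}h_t\cdot\Delta s_{t+1}\ge V(z),\\
&&&E[\eta_tz\mid\F_t]\ge b_t,\qquad t=0,\dots,T-1.
\end{aligned}
\end{equation}
Here $\eta_t\in L^\infty(\F;\R^{m_t})$ and $b_t\in L^\infty(\F_t;\R^{m_t})$. A component of $\eta_t$ equal to one gives a participation constraint, and we assume that the first component of $\eta_0$ is of this kind. A difference of likelihood ratios gives an incentive constraint.

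Let $\Q$ be the set of densities of martingale measures $Q\ll P$ of $s$, let $m_T=0$, and define
\[
W(\lambda,q)=\sup_{z\in\R}\{\lambda z-qV(z)\},\qquad\lambda\in\R,\ q\ge0.
\]

\begin{theorem}\label{thm:contract}
Assume that there are $\bar z\in L^\infty$ and $\varepsilon>0$ with $E[\eta_t\bar z\mid\F_t]\ge b_t+\varepsilon$ componentwise for all $t<T$. Assume also that there is a strictly positive $\bar q\in\Q$ such that $EW(\lambda,\bar q)<\infty$ for two different $\lambda>0$. Then the optimal value of \eqref{c} is finite and equals
\[
\sup\{E[y\cdot b-W(y\cdot\eta,q)]\mid q\in\Q,\ y\in\M\cap L^1,\ y\ge0\}.
\]
\end{theorem}

\begin{proof}
Write $X=a+\sum_th_t\cdot\Delta s_{t+1}$. The minimizer chooses $x=(a,h,z)$, with $a$ at time $0$ and $z$ at time $T$. Let
\[
f(x,u)=\begin{cases}a&\text{if $X\ge V(z)$ and $u\le\eta z-b$},\\+\infty&\text{otherwise.}\end{cases}
\]
For $v=(v^a,v^h,v^z)$ and $q=1-v^a$, we have
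\[
g(v,y)=\begin{cases}W(v^z+y\cdot\eta,q)-y\cdot b&\text{if $y\ge0$, $q\ge0$ and $v^h_t=-q\Delta s_{t+1}\ \forall t$},\\+\infty&\text{otherwise.}\end{cases}
\]

We verify the hypotheses of Theorem~\ref{thm:main}(a). Let $\bar x=(\bar a,0,\bar z)$ with a constant $\bar a\ge V(\bar z)+1$, and let $\bar u_t=\eta_t\bar z-E_t(\eta_t\bar z)$. Since $s$ is bounded, small constant changes of $(\bar a,0)$ preserve the constraints, so $\bar x$ is strictly safe. The point $(\bar x,\bar u)$ is interior to $\dom f$, so $\LL^*=\{0\}$.

Write the two values of $\lambda$ as $\bar\lambda\pm\kappa$ with $\kappa>0$, and put $\beta=\max W(\bar\lambda\pm\kappa,\bar q)$. This is integrable, since $W(\lambda,\bar q)\ge-\bar qV(0)$. Let $\bar v=(1-\bar q,(-\bar q\Delta s_{t+1})_t,0)\in\N^\circ$. Let $\bar y$ be constant, with first component $\bar\lambda$ and the others small and positive. For all constant $y$ near $\bar y$, we have $y>0$ and $|y\cdot\eta-\bar\lambda|\le\kappa/2$, so $g(\bar v,y)\le\beta-y\cdot b$. Thus $\bar y$ is strictly safe. The sublinear function $W$ is finite near $(\bar y\cdot\eta,\bar q)$, so $(\bar v,\bar y)\in\ri\dom g$. By \eqref{eq:normal}, $\LL$ is linear. Hence $\inf\eqref{p}=\sup\eqref{d}\in\R$.

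Next we identify \eqref{p}. If $(x,u)$ is feasible in \eqref{p}, then $\bar\lambda z+\kappa|z|\le\bar qX+\beta$. The first constraint gives $z\ge b_0^1+u_0^1$, where the superscript denotes the first component. Therefore
\[
\kappa|z|\le\bar qX+\beta-\bar\lambda(b_0^1+u_0^1).
\]
The right side is a nonnegative element of $\I_0$, so $z\in L^1$ by Lemma~\ref{lem:1}. Applying $E_t$ to $u_t\le\eta_tz-b_t$ shows that $x$ is feasible in \eqref{c}. Conversely, a feasible point of \eqref{c} is feasible in \eqref{p} with $u_t=\eta_tz-E_t(\eta_tz)$.

Finally, for $(v,y)\in\dom g$, the condition $v\in\N^\circ$ means that $v^z=0$ and $q\in\Q$. In that case
\[
g(v,y)\ge y\cdot(\eta\bar z-b)-qV(\bar z)\ge\bar u\cdot y+\varepsilon|y|-qV(\bar z).
\]
By Lemma~\ref{lem:1}, $\uE g(v,y)<\infty$ implies $y\in L^1$. For $y\in L^1$ the lower bound is integrable, so $\uE g(v,y)=Eg(v,y)$. Thus $\sup\eqref{d}$ is the supremum in the statement.
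\end{proof}

Both extrema in Theorem~\ref{thm:contract} can fail to be attained in the same model. The following example combines the unbounded penalties of Mirrlees \cite{mir99} with the loss of mass in the dual problem of utility maximization \cite{ks99}.

\begin{example}\label{ex:log}
Let $T=1$, $V(z)=e^z$, $\eta_0=(1,\zeta)$ and $b_0=(0,1)$, where $\zeta$ is uniform on $(-1,1)$. Let $s_0=1$, and let $s_1$ be independent of $\zeta$ with density $2s/9$ on $(0,3)$. Then $E[1/s_1]=\frac23$. Put $\gamma=E\log s_1$. The hypotheses of Theorem~\ref{thm:contract} hold with $\bar z=1+6\zeta$ and a two-valued $\bar q$.

A feasible contract has $a>0$, $h\le a$ and $z=\log(a+h\Delta s_1)-p$ with an integrable $p\ge0$. The incentive constraint reads $-E[\zeta p]\ge1$, which forces $Ep>1$. By Jensen's inequality,
\[
E\log(a+h\Delta s_1)-\gamma\le\log\left(\tfrac23(a-h)+h\right)\le\log a.
\]
The participation constraint now gives $a>e^{1-\gamma}$. Taking $h=a$ and concentrating $p$ near $\zeta=-1$ shows that the optimal value is $e^{1-\gamma}$. It is not attained.

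In the dual problem, $y=0$ gives the value zero. For any other $y=(y^1,y^2)$ with a finite objective, $Y=y^1+y^2\zeta$ is positive, so $y^2\le y^1$. Since $W(Y,q)=Y\log(Y/q)-Y$ and $E[qs_1]=1$, Jensen's inequality bounds the objective by
\[
y^2+y^1(1-\gamma)+E\left[Y\log\frac{qs_1}{Y}\right]\le y^1(2-\gamma-\log y^1)\le e^{1-\gamma}.
\]
Equality would require $q=Y/(y^1s_1)$, whose mean is $\frac23$. So the supremum is not attained either.

To read this as a game in which neither player has an optimal strategy, let the maximizer choose $y\ge0$ at time $0$ and $q\ge0$ at time $1$, with payoff
\[
k=a+y^2-Yz+q(e^z-a-h\Delta s_1).
\]
The strategies $\bar x$ and $(\bar y,\bar q)$ from the proof of Theorem~\ref{thm:contract} are again strictly safe. Together with their multipliers they lie in the relative interiors of $\dom f$ and $\dom g$, so Theorem~\ref{thm:main}(a) applies. A strategy with a bounded expected loss must be feasible in \eqref{c} for the minimizer, and must have $q\in\Q$ for the maximizer. The amounts that such strategies secure are the two objectives above.
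\end{example}

\begin{thebibliography}{99}

\bibitem{ckv15} P.~Cheridito, M.~Kupper and N.~Vogelpoth. Conditional analysis on $\R^d$. In \emph{Set Optimization and Applications}, pages 179--211. Springer, 2015.

\bibitem{cm12} I.~Csisz\'ar and F.~Mat\'u\v{s}. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. \emph{Kybernetika}, 48:637--689, 2012.

\bibitem{gmt26} T.~Guo, X.~Mu and Q.~Tu. The random KKM mapping principle and its applications. arXiv:2611.18408, 2026.

\bibitem{js98} J.~Jacod and A.~N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.}, 2:259--273, 1998.

\bibitem{kom67} J.~Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.}, 18:217--229, 1967.

\bibitem{ks99} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

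\bibitem{mm19} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica}, 87:1589--1631, 2019.

\bibitem{mir99} J.~A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part~I. \emph{Rev. Econom. Stud.}, 66:3--21, 1999.

\bibitem{pp12} T.~Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. \emph{Math. Program.}, 136:91--110, 2012.

\bibitem{ppdp} T.~Pennanen and A.-P. Perkki\"o. Dynamic programming in convex stochastic optimization. arXiv:2203.17107, 2022.

\bibitem{ppdual} T.~Pennanen and A.-P. Perkki\"o. Duality in convex stochastic optimization. \emph{Math. Program.}, 2025. arXiv:2205.02045.

\bibitem{ppsol} T.~Pennanen and A.-P. Perkki\"o. Dual solutions in convex stochastic optimization. \emph{Math. Oper. Res.}, 2025. arXiv:2205.15825.

\bibitem{per14} A.-P. Perkki\"o. Stochastic programs without duality gaps for objectives without a lower bound. arXiv:1408.5270, 2014.

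\bibitem{roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{roc99} R.~T. Rockafellar. Duality and optimality in multistage stochastic programming. \emph{Ann. Oper. Res.}, 85:1--19, 1999.

\bibitem{rw76} R.~T. Rockafellar and R.~J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Math. Programming Stud.}, 6:170--187, 1976.

\bibitem{rw98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{ss87} S.~E. Spear and S.~Srivastava. On repeated moral hazard with discounting. \emph{Rev. Econom. Stud.}, 54:599--617, 1987.

\bibitem{wal45} A.~Wald. Generalization of a theorem by v.~Neumann concerning zero sum two person games. \emph{Ann. of Math.}, 46:281--286, 1945.

\bibitem{zit10} G.~\v{Z}itkovi\'c. Convex compactness and its applications. \emph{Math. Financ. Econ.}, 3:1--12, 2010.

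\end{thebibliography}

\end{document}
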